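# When Can an Unobserved Random Model Matrix Help? A Sharp Asymptotic Criterion for Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Perturbing the N×K matrix H of a Gaussian linear model by unobserved Gaussian noise of known variance σ_h² can lower the Cramér–Rao bound (CRB). We ask when, and by how much, the perturbation can lower the risk in some decision problem with bounded loss. For every sequence of full column rank matrices with N→∞, we prove that the largest gain vanishes if and only if the smallest eigenvalue λ of HᵀH satisfies λ ≥ (2−o(1))Nσ_h² and λ/(Kσ_h²)→∞. We also find the exact limit of the gain whenever the rescaled inverse spectrum and its upper edge converge, unless the limiting spectrum has both an atom at zero and mass elsewhere. In that case our formula is a lower bound. The CRB determines the gain when K=o(N), and strictly underestimates it when K and λ/σ_h² are both proportional to N.**

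***Index Terms*—Random model matrix, Linear models, Comparison of experiments, Le Cam deficiency, Cramér–Rao bound.**

## I. Introduction

Uncertainty in the matrix of a linear model $\mathbf y=\mathbf G\mathbf x+\mathbf w$ is normally regarded as a loss of information. In the random variables (RV) model, however, $\mathbf G$ is Gaussian around a known mean $\mathbf H$, and the variance of $\mathbf y$ carries information about $\|\mathbf x\|$. Wiesel, Eldar and Yeredor [1] found that the resulting CRB can be smaller than the CRB for $\mathbf G=\mathbf H$, and concluded that the two bounds are not ordered. Maximum likelihood algorithms for this model appear in [1], [2], [3], and a related benefit for sign measurements is studied in [4].

A comparison of CRBs concerns unbiased estimation near one parameter value. It does not say whether the perturbation can help in detection, interval estimation or any other task. The largest gain over all tasks is measured by the deficiency of Le Cam [5], [6], which quantifies the ordering of Blackwell [7].

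Deficiencies are seldom known exactly. Hansen and Torgersen [8] ordered normal linear models, and Swensen [9] computed deficiencies between them. In those models the variance is known or is a free parameter, whereas here it is tied to the mean. The value of additional observations was studied by Mammen [10] and, in high dimensions, by Axelrod *et al.* [11]. Lou, Bresler and Pananjady [12] gave upper bounds for transforming a Gaussian observation into non-Gaussian location models and Gaussian models with a nonlinear mean. To our knowledge, the deficiency between the known matrix model and the RV model has not been studied.

Our main result is a variational formula for the limit of this deficiency. It is always a lower bound. It is exact under a spectral condition that covers both $K=o(N)$ and bounded condition numbers. No bound on $\mathbf x$ is assumed.

The formula gives a necessary and sufficient condition, valid for all sequences of full column rank matrices, for the perturbation to be asymptotically useless. It also shows where the CRB stops being a reliable guide. For example, if $\mathbf H$ is square and $\mathbf H^T\mathbf H=2N\sigma_h^2\mathbf I$, the CRB shows no gain at any $\mathbf x$, yet the deficiency tends to about $0.19$.

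Several tools are classical: flat priors and convolution for translation experiments [6], and the patching of local kernels with a pilot estimate [13]. For fixed $K$ and bounded $\mathbf x$, our answer is the one suggested by local asymptotic normality. The new difficulty is that in high dimensions a simulator must also reproduce inner products between the noise and the unknown signal, which it controls only in part.

Section II formulates the problem and Section III proves the formula. Section IV compares it with the CRB, Section V evaluates it for orthogonal columns, and Section VI gives numerical values.

Boldface letters denote vectors and matrices. We write $\|P-Q\|_{\rm TV}=\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$, $u_\pm=\max(\pm u,0)$, and $\Phi$ for the standard normal distribution function.

## II. Problem formulation

Let $\mathbf H$ be a known $N\times K$ matrix of rank $K$. In the RV model $\mathbf y=(\mathbf H+\mathbf W)\mathbf x+\mathbf w$. The entries of $\mathbf W$ and $\mathbf w$ are unobserved independent centered Gaussians with known variances $\sigma_h^2>0$ and $\sigma^2>0$. The laws of $\mathbf y$ without and with the perturbation are

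$$P_{\mathbf x}=\mathcal N(\mathbf{Hx},\sigma^2\mathbf I),\qquad Q_{\mathbf x}=\mathcal N\big(\mathbf{Hx},(\sigma^2+\sigma_h^2\|\mathbf x\|^2)\mathbf I\big).$$

We study

$$\delta_N=\inf_M\ \sup_{\mathbf x\in\mathbb R^K}\|MP_{\mathbf x}-Q_{\mathbf x}\|_{\rm TV},\tag{1}$$

where $M$ ranges over Markov kernels that do not depend on $\mathbf x$. By the randomization criterion [5], [6], $\delta_N$ is the smallest number with the following property. For every loss with values in $[0,1]$ and every procedure in the RV model, some procedure in the unperturbed model has risk larger by at most $\delta_N$ at every $\mathbf x$. All of $K,\mathbf H,\sigma,\sigma_h$ may vary with $N$.

Let $\lambda_1\le\dots\le\lambda_K$ be the eigenvalues of $\mathbf H^T\mathbf H$, and put

$$b_i=N\sigma_h^2/\lambda_i,\qquad \beta_N=b_1 .$$

After a singular value decomposition and division by $\sigma$, problem (1) is to transform

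$$\mathbf z\sim\mathcal N(\boldsymbol\mu,\mathbf I_K)\quad\text{into}\quad \mathbf y\sim\mathcal N\big((\boldsymbol\mu,\mathbf 0),(1+t(\boldsymbol\mu))\mathbf I_N\big),\qquad t(\boldsymbol\mu)=\frac1N\sum_i b_i\mu_i^2 .\tag{2}$$

Here $t(\boldsymbol\mu)=\sigma_h^2\|\mathbf x\|^2/\sigma^2$. Our answers use the increasing function

$$\Psi(\rho)=\|\mathcal N(0,\rho)-\mathcal N(0,1)\|_{\rm TV}=2\Phi\Big(\sqrt{\tfrac{\rho\log\rho}{\rho-1}}\Big)-2\Phi\Big(\sqrt{\tfrac{\log\rho}{\rho-1}}\Big),\qquad\rho>1,$$

with $\Psi(1)=0$.

### A. Comparison to EIV

In the errors-in-variables (EIV) model, $\mathbf G$ is deterministic and one observes $\mathbf y$ and $\mathbf G+\mathbf W$. Anyone who knows $\mathbf G$ can draw $\mathbf W$ and reproduce these data exactly. The analogue of (1) is therefore zero, and our question is specific to the RV model.

## III. The limiting deficiency

Let $\nu_N$ put mass $1/N$ at each $b_i$. Suppose that $\beta_N\to\beta<\infty$ and that $\nu_N\to\nu$ weakly. The total mass of $\nu$ is $\gamma=\lim K/N$.

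A *probe* consists of bounded measurable functions $a\ge0,\phi,\psi$ of $b\in[0,\beta]$ and real numbers $d\ge0,f,\psi_0$. For each probe define

$$t=d+\int ab\,d\nu,\qquad v=1+t,\qquad m=(1-\gamma)\psi_0+\int\psi\,d\nu,$$

$$\begin{aligned}
S_0&=(f+2m\sqrt{\beta d})^2+\int\Big[4a(\phi+mb)^2+2(\psi+mb)^2+\frac{4ta}{1+a}(\phi-\psi)^2\Big]d\nu,\\
S_1&=vf^2+\int\big[4va\phi^2+2v^2\psi^2\big]d\nu+2v^2(1-\gamma)\psi_0^2,
\end{aligned}\tag{3}$$

and set

$$\rho=\max\Big\{1,\ \sup_{S_1>0}S_0/S_1\Big\}.\tag{4}$$

**Theorem 1:** Let $N\to\infty$.

(a) If $\beta_N\to\infty$, then $\delta_N\to1$.

(b) If $\beta_N\to\beta<\infty$ and $\nu_N\to\nu$, then $\liminf\delta_N\ge\Psi(\rho)$.

(c) If, in addition to the assumptions of (b), $\nu(\{0\})=0$ or $\nu((0,\beta])=0$, then $\delta_N\to\Psi(\rho)$.

Every sequence has a subsequence to which (a) or (b) applies. The condition in (c) holds if $K=o(N)$, and also if the condition number of $\mathbf H$ is bounded.

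A probe describes a signal and a statistic. The function $a$ is the profile of $\mu_i^2$ across the spectrum, and $d$ is the contribution of the weakest direction to $t$. The other entries are weights in a quadratic function of $\mathbf y-\boldsymbol\mu$. This function has variance $S_1$ in the RV model, while every simulation contains an unavoidable component of variance $S_0$.

Expanding (3) gives

$$\begin{aligned}
S_0-S_1={}&4mf\sqrt{\beta d}+4m^2\beta d-tf^2-2v^2(1-\gamma)\psi_0^2\\
&+\int\Big[4mb(2a\phi+\psi)+m^2b^2(4a+2)-\frac{4t(a\phi+\psi)^2}{1+a}-2t^2\psi^2\Big]d\nu .
\end{aligned}\tag{5}$$

The terms free of $m$ are nonpositive, so the triangle inequality gives $\sqrt{S_0}\le\sqrt{S_1}+|m|\sqrt{4\beta t+2\beta^2}$. Since $2v^2m^2\le S_1$, the value $\rho$ is finite. Also, $\rho=1$ when $\beta=0$.

### A. Block coordinates

Both bounds rest on one identity. Restrict all vectors to a block of $k$ coordinates, and write $\boldsymbol\mu=r\mathbf e$ with $r\ge0$ and $\|\mathbf e\|=1$. Put

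$$U=\mathbf e^T(\mathbf z-\boldsymbol\mu),\qquad X=\|\mathbf z-\boldsymbol\mu\|^2-U^2,\qquad V=(X-k)/\sqrt{2k}.$$

Then $\|\mathbf z\|^2=(r+U)^2+X$. Moreover $\mathbf e=c\,\mathbf z/\|\mathbf z\|+s\,\mathbf e'$, where $c=(r+U)/\|\mathbf z\|$, $s=\sqrt X/\|\mathbf z\|$, and $\mathbf e'$ is a unit vector orthogonal to $\mathbf z$. Any output can be written as

$$\mathbf y=\mathbf z+\alpha\,\mathbf z/\|\mathbf z\|+\sqrt{k\tau}\,\mathbf u,\qquad \mathbf u\perp\mathbf z,\quad\|\mathbf u\|=1,\quad\tau\ge0 .\tag{6}$$

Let $Z=\sqrt k\,\mathbf u^T\mathbf e'$. For a reference value $t_N$, define

$$A=\mathbf e^T(\mathbf y-\boldsymbol\mu),\qquad B=\frac{\|\mathbf y-\boldsymbol\mu\|^2-k(1+t_N)}{\sqrt{2k}} .$$

Substituting (6) yields

$$\begin{aligned}
A&=U+c\alpha+s\sqrt\tau Z,\\
B&=V+\sqrt{k/2}\,(\tau-t_N)+\frac{U^2+\alpha^2+2\alpha(cU+s\sqrt X)-2rs\sqrt\tau Z}{\sqrt{2k}} .
\end{aligned}\tag{7}$$

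Suppose that $k\to\infty$ and $r^2/(r^2+k)\to p\in[0,1]$. Then $c\to\sqrt p$, $s\to\sqrt{1-p}$ and $rs/\sqrt k\to\sqrt p$, locally uniformly in $(U,V)$ and together with first derivatives. If $U,V,Z,\alpha$ are bounded and $\tau\to t$, we obtain

$$\begin{aligned}
A&=U+\sqrt{t(1-p)}\,Z+\sqrt p\,\alpha+o(1),\\
B&=V-\sqrt{2tp}\,Z+\sqrt{2(1-p)}\,\alpha+\sqrt{k/2}\,(\tau-t_N)+o(1).
\end{aligned}\tag{8}$$

In both applications below, $U,V,Z$ are independent, $X\sim\chi^2_{k-1}$, and $Z/\sqrt k$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. By Scheffé's lemma, $(U,V,Z)$ tends in total variation to a standard Gaussian vector. A subscript $j$ on a block quantity refers to block $j$.

### B. Lower bounds

For any prior on $\boldsymbol\mu$, the worst-case error of a kernel is at least the difference between the RV and simulated probabilities of any event in $(\boldsymbol\mu,\mathbf y)$.

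*Proof of (a):* Put $\varsigma=\beta_N/N$ and $r_0=\max(1,\varsigma^{-1/2})=o(\sqrt N)$. Let $\boldsymbol\mu=(r,0,\dots,0)$ with $r$ uniform on $[r_0,r_0+1]$. Let $\hat v$ be the average of $y_2^2,\dots,y_N^2$, and let $\hat r=\sqrt{(\hat v-1)_+/\varsigma}$. In the RV model,

$$|\hat r-r|\le\frac{|\hat v-1-\varsigma r^2|}{\varsigma r}=O_P(r/\sqrt N)=o_P(1).$$

Any estimate computed from $\mathbf z$ is within $h$ of $r$ with probability at most $2h\int\sup_r\Phi'(z-r)\,dz\le3h$. Let $h\to0$. ■

*Proof of (b):* Fix a probe with $S_0>S_1>0$, so that $\beta>0$. By bounded approximation we may assume that $d>0$, that $a>0$, and that $a,\phi,\psi$ are step functions. Partition $[0,\beta+1)$ into intervals of length at most $\epsilon$ on which they are constant, with no positive endpoint an atom of $\nu$.

For each interval $I_j$ with $\gamma_j=\nu(I_j)>0$, let block $j\ge1$ consist of the $k_j$ indices $2\le i\le K$ with $b_i\in I_j$. Let $\bar b_j$ be the average of these $b_i$. The remaining indices in $\{2,\dots,N\}$ form block $0$. Its limiting proportion is $\gamma_0=1-\gamma$, and we omit its statistic $B_0$ if $\gamma_0=0$.

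*The prior and the statistic.* Draw independently:

- $\mu_1$ uniform on $\sqrt{Nd/\beta}+[0,N^{1/4}]$;
- $r_j$ uniform on $\sqrt{k_ja_j}+[0,N^{1/4}]$;
- $\mathbf e_j$ uniform on the unit sphere of block $j$.

The mean on block $0$ is zero. Use the reference value

$$t_N=\frac1N\Big(b_1\mu_1^2+\sum_j\bar b_jr_j^2\Big)\to t .$$

The fourth moments of a uniform unit vector give $N\,\mathbb E(t(\boldsymbol\mu)-t_N)^2\le2\epsilon^2\|a\|_\infty^2+o(1)$. Define

$$F=f(y_1-\mu_1)+\sum_{j\ge1}2\sqrt{\gamma_ja_j}\,\phi_jA_j+\sum_{j\ge0}\sqrt{2\gamma_j}\,\psi_jB_j ,$$

and let $\mathcal G_L$ be the event that $|A_j|,|B_j|\le L$ for all $j\ge1$.

In the RV model the $A_j,B_j$ are tight, and $F-m\sqrt N(t(\boldsymbol\mu)-t_N)$ tends in law to $\mathcal N(0,S_1)$. Hence

$$\liminf\Pr(|F|\le h,\ \mathcal G_L)\ge\Pr(|\mathcal N(0,S_1)|\le h)-o(1),\tag{9}$$

where the last term vanishes as $L\to\infty$ and then $\epsilon\to0$.

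*Independence under simulation.* Now let $\mathbf y$ be generated from $\mathbf z$ by any sequence of kernels, and put $U_*=z_1-\mu_1$. We claim that $(U_*,(U_j,V_j,Z_j)_{j\ge1})$ is independent of $(\mathbf z,\mathbf y)$ up to $o(1)$ in total variation.

By rotation invariance, the direction of $\mathbf z_j$ is uniform and independent of $(r_j,U_j,V_j)$. Condition on $(U_j,V_j)$ in a bounded set. Then $\|\mathbf z_j\|^2=(r_j+U_j)^2+X_j$ is asymptotically uniform on an interval of length $(2+o(1))\sqrt{k_ja_j}N^{1/4}$. The left endpoint is $k_j(1+a_j)+O(\sqrt N)$, so its dependence on $(U_j,V_j)$ is negligible relative to the length. The same argument applies to $z_1$ and $U_*$.

The output depends on $\boldsymbol\mu$ only through $\mathbf z$. Finally, given $\mathbf z$, $\mathbf y$, $U_*$ and all $(U_j,V_j)$, the vectors $\mathbf e_j'$ are independent and uniform on the unit spheres orthogonal to $\mathbf z_j$. Thus the conditional law of the $Z_j$ is fixed, which proves the claim.

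*The unavoidable variance.* On $\mathcal G_L$ we have $\|\mathbf y_j\|=O(\sqrt N)$, so $\tau_j=O(1)$. Since $p_j=a_j/(1+a_j)>0$, the first line of (7) gives $\alpha_j=O_P(1)$. The second line then gives $\tau_j-t_N=O_P(N^{-1/2})$. Therefore (8) applies on $\mathcal G_L$.

The statistic $\hat t=N^{-1}\big[b_1z_1^2+\sum_j\bar b_j(\|\mathbf z_j\|^2-k_j)\big]$ satisfies

$$\sqrt N(\hat t-t_N)=2\sqrt{\beta d}\,U_*+\sum_j\bar b_j\big(2\sqrt{\gamma_ja_j}\,U_j+\sqrt{2\gamma_j}\,V_j\big)+o_P(1).$$

Write $t_N=\hat t-(\hat t-t_N)$ in (8) and in $B_0$. On $\mathcal G_L$ this gives $F=F_0+D+o_P(1)$, where $D$ is a function of $(\mathbf z,\mathbf y)$ alone and

$$F_0=(f+2m\sqrt{\beta d})U_*+\sum_j\sqrt{\gamma_j}\Big[2\sqrt{a_j}(\phi_j+m\bar b_j)U_j+\sqrt2(\psi_j+m\bar b_j)V_j+2\sqrt{tp_j}(\phi_j-\psi_j)Z_j\Big].$$

Asymptotically, $F_0$ is centered Gaussian, independent of $D$, and has variance $S_0+O(\epsilon)$. Shifting a centered Gaussian cannot increase the probability of $[-h,h]$. Hence

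$$\limsup\Pr(|F|\le h,\ \mathcal G_L)\le\Pr\big(|\mathcal N(0,S_0+O(\epsilon))|\le h\big).\tag{10}$$

Subtract (10) from (9), let $L\to\infty$ and $\epsilon\to0$, and maximize over $h$. This gives $\liminf\delta_N\ge\Psi(S_0/S_1)$. Now take the supremum over probes. ■

### C. Upper bound

We use the following lemma, proved in Appendix A.

**Lemma 1:** Let $\boldsymbol\xi_N$ tend in total variation to a standard Gaussian vector $\boldsymbol\xi$ of fixed dimension. Let $T_N\to T$ together with first derivatives, locally uniformly on an open set $O$, where $T$ is affine and onto. Then the total variation distance between $T_N(\boldsymbol\xi_N)$ and $T(\boldsymbol\xi)$ has limit superior at most $\Pr(\boldsymbol\xi\notin O)$.

*Proof of (c):* Fix $L\ge1$ and $\epsilon\in(0,1)$.

*Step 1: Blocks.* Cover $[0,\beta]$ by $I_1=[0,\epsilon)$ and consecutive right-open intervals $I_2,\dots,I_J$ of length at most $\epsilon^2$. Choose them so that no positive endpoint is an atom of $\nu$ and the left endpoints satisfy $\ell_j\le\beta$. Thus $\ell_1=0$. Block $j\ge1$ contains the indices with $b_i\in I_j$, and block $0$ contains the last $N-K$ coordinates.

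Add $\lceil\epsilon'N\rceil$ artificial coordinates to every block, where $0<\epsilon'\le1/(2J+2)$. They have $\mu_i=0$ and, for $j\ge1$, $b_i=\ell_j$. We can generate their inputs and discard their outputs, so it suffices to solve the enlarged problem. We keep $N$ as the normalizing constant. Now $k_j/N\to\gamma_j>0$, where $\gamma_j=\nu(I_j)+\epsilon'$ and $\gamma_0=1-\gamma+\epsilon'$.

*Step 2: Localization.* With an independent $\omega\sim\mathcal N(0,1)$, put

$$\hat t=\frac1N\sum_ib_i(z_i^2-1)+\frac{\epsilon^{1/4}\omega}{\sqrt N},\qquad\hat p_j=\big(1-k_j/\|\mathbf z_j\|^2\big)_+ .$$

The reference value is now $t_N=t(\boldsymbol\mu)$. We have $N\,\mathbb E(\hat t-t_N)^2\le C(1+t_N)$, where $C$ denotes constants depending only on $\beta$.

By passing to subsequences, it suffices to bound the error along parameters for which $t_N\to t\in[0,\infty]$ and $r_j^2/(r_j^2+k_j)\to p_j$. The limit $\theta=(t,p_1,\dots,p_J)$ lies in the compact set

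$$\Theta=\Big\{\theta\in[0,\infty]\times[0,1]^J:\ \sum_{j\ge2}\ell_jq_j\le t\Big\},\qquad q_j=\frac{\gamma_jp_j}{1-p_j},$$

and $\hat\theta=(\hat t_+,\hat p_1,\dots,\hat p_J)\to\theta$ in probability.

We will assign to every point of $\Theta$ a sequence of kernels that works for all limits in a neighborhood of that point. This is enough. Take a finite subcover and a subordinate partition of unity $\{\chi_l\}$, extended continuously off $\Theta$, and use kernel $l$ with probability $\chi_l(\hat\theta)$. Replacing $\chi_l(\hat\theta)$ by $\chi_l(\theta)$ changes the output law by $o(1)$, and total variation is convex.

On $\{t>L\}$, fill block $0$ with standard Gaussians and add $\mathcal N(\mathbf 0,\hat t_+\mathbf I)$ to the whole vector. Using $t_N$ instead of $\hat t_+$ would be exact. In dimension $n$, the distance between $\mathcal N(\mathbf 0,u\mathbf I)$ and $\mathcal N(\mathbf 0,t\mathbf I)$ is at most $\frac32\sqrt n\,|u/t-1|$ [14]. The limiting error is therefore at most $C/\sqrt L$.

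*Step 3: Kernels for $t<2L$.* Draw an auxiliary Gaussian vector $((\alpha_j^0)_{j\ge1},(\eta_j)_{j\ge0})$, independent of the data, whose law will be chosen in Step 4. Put $g_j=\hat t+\eta_j/\sqrt N$. On block $j\ge1$ output (6), with $\mathbf u_j$ uniform and

$$\tau_j=(g_j)_+,\qquad\alpha_j=\alpha_j^0-\tfrac12\sqrt{k_j}\,(g_j)_- .$$

Thus a negative variance increment is replaced by shrinkage. On block $0$ output a uniform vector of squared length $k_0(1+g_0)_+$.

For the analysis, replace $\hat t$ by

$$\tilde t=t_N+\frac1N\sum_j\ell_j\big(\|\mathbf z_j\|^2-k_j-r_j^2\big)+\frac{\epsilon^{1/4}\omega}{\sqrt N}.$$

On block $j$ we have $0\le b_i-\ell_j\le\min(\epsilon,b_i)$, so $N\,\mathbb E(\hat t-\tilde t)^2\le4\epsilon(1+t_N)$. Given $\mathbf z$, both statistics are Gaussian with variance $\sqrt\epsilon/N$. The replacement therefore costs at most $2\epsilon^{1/4}\sqrt{1+2L}$.

After the replacement, the output and target laws are both invariant under blockwise rotations fixing the $\mathbf e_j$. Their distance equals the distance between the laws of the maximal invariant $((A_j)_{j\ge1},(B_j)_{j\ge0})$. Under the target, this vector tends in total variation to $\mathcal N(\mathbf 0,\mathbf C_1)$. Here $\mathbf C_1$ is diagonal, with entries $v=1+t$ for the $A_j$ and $v^2$ for the $B_j$.

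Under the kernel, $\sqrt N(\tilde t-t_N)$ tends to

$$E=\sum_{j\ge2}\ell_j\big(2\sqrt{q_j}\,U_j+\sqrt{2\gamma_j}\,V_j\big)+\epsilon^{1/4}\omega,$$

and (7) has the affine limit

$$\begin{aligned}
A_j&=U_j+\sqrt{t(1-p_j)}\,Z_j+\sqrt{p_j}\,\alpha_j^0,\\
B_j&=V_j-\sqrt{2tp_j}\,Z_j+\sqrt{2(1-p_j)}\,\alpha_j^0+\sqrt{\gamma_j/2}\,(E+\eta_j),\\
B_0&=\sqrt{\gamma_0/2}\,(E+\eta_0).
\end{aligned}\tag{11}$$

To apply Lemma 1, regard these as functions of the $U_j,V_j,Z_j$, of $\omega$, and of a standard Gaussian vector generating the auxiliary variables. If $t>0$, the convergence holds everywhere, together with first derivatives.

If $t=0$, pass to a subsequence with $\sqrt N\,t_N\to t_0\in[0,\infty]$ and take

$$O=\{t_0+E+\eta_1>0,\quad t_0+E+\eta_j\ne0\text{ for }j\ge2\}.$$

Where $t_0+E+\eta_j>0$, the gradient of $\sqrt{\tau_j}$ is locally $O(N^{-1/4})$, and (11) follows as before. Where it is negative, we have $j\ge2$ and hence $p_j=0$. The shrinkage then has no limiting effect on $A_j$. It contributes $-\sqrt{k_j/2}\,(g_j)_-$ to $B_j$, which again gives (11).

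Thus, whenever (11) is nonsingular, it is the total variation limit of the simulated invariant, up to an error of at most $\Pr(E+\eta_1\le0)$ that occurs only if $t=0$.

*Step 4: The auxiliary noise.* Fix $\theta\in\Theta$ with $t\le L$. Let $\mathbf C_0$ be the covariance of (11) without auxiliary noise. The variances of $\sum f_jA_j+\sum h_jB_j$ under $\mathbf C_0$ and $\mathbf C_1$ are

$$\begin{aligned}
\tilde S_0&=m^2\sqrt\epsilon+\sum_{j\ge1}\Big[(f_j+2m\ell_j\sqrt{q_j})^2+(h_j+m\ell_j\sqrt{2\gamma_j})^2+t\big(\sqrt{1-p_j}\,f_j-\sqrt{2p_j}\,h_j\big)^2\Big],\\
\tilde S_1&=v\sum_{j\ge1}f_j^2+v^2\sum_{j\ge0}h_j^2 ,
\end{aligned}\tag{12}$$

where $m=\sum_{j\ge0}\sqrt{\gamma_j/2}\,h_j$ and $\ell_1\sqrt{q_1}$ is read as zero. By Cauchy–Schwarz,

$$f^2+h^2+t\big(\sqrt{1-p}\,f-\sqrt{2p}\,h\big)^2\le vf^2+v^2h^2.\tag{13}$$

Hence $\tilde S_0\le\tilde S_1$ on the hyperplane $m=0$. It follows that $\mathbf R=\mathbf C_1^{-1/2}\mathbf C_0\mathbf C_1^{-1/2}$ has at most one eigenvalue above $1$. Let $\bar\rho$ be the maximum of $\max\{1,\lambda_{\max}(\mathbf R)\}$ over $\Theta\cap\{t\le L\}$.

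Adding independent centered Gaussian noise of covariance $\mathbf C_1^{1/2}(\mathbf I-\mathbf R)_+\mathbf C_1^{1/2}$ raises all smaller eigenvalues to $1$. The remaining error is at most $\Psi(\bar\rho)$. The auxiliary variables can produce this noise. If $p_j>0$, the pair $(\alpha_j^0,\eta_j)$ moves $(A_j,B_j)$ arbitrarily. If $p_j=0$, then $A_j$ already has variance $v$ and is uncorrelated with the other coordinates, so only $B_j$ needs to move. We use this choice when $t>0$.

When $t=0$, make the same choice for the coordinates other than $(A_1,B_1)$. Their matrix is a principal submatrix of $\mathbf R$, so their error is at most $\Psi(\bar\rho)$. Put

$$s_E^2=\operatorname{Var}E=2\sum_j\gamma_j\ell_j^2+\sqrt\epsilon,\qquad\kappa=s_E\sqrt{\gamma_1},\qquad\alpha_1^0=0,\qquad\eta_1=s_E/\sqrt\kappa .$$

Then $(A_1,B_1)=\big(U_1,\,V_1+\sqrt{\gamma_1/2}\,(E+\eta_1)\big)$, where $U_1,V_1$ are independent of $E$ and of the other coordinates. The shift in $B_1$ costs at most $\kappa+\sqrt\kappa$. By Markov's inequality, $\Pr(E+\eta_1\le0)\le\sqrt\kappa$.

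In both cases (11) is nonsingular. With the auxiliary law fixed, the error bounds of Step 3 are continuous in $\theta$. They therefore increase by at most $\epsilon$ on some neighborhood, which we take inside $\{t<2L\}$, and also inside $\{t>0\}$ in the first case. By Step 2,

$$\limsup\delta_N\le\max\Big\{\frac C{\sqrt L},\ \Psi(\bar\rho)+\kappa+2\sqrt\kappa+2\epsilon^{1/4}\sqrt{1+2L}+\epsilon\Big\}.$$

Let $\epsilon'\to0$ and then $\epsilon\to0$. Appendix B shows that $\limsup\bar\rho\le\rho$. Moreover $\kappa^2\to2\nu(\{0\})\int b^2d\nu$, which is zero by assumption. Finally let $L\to\infty$ and combine with (b). ■

## IV. Comparison with the Cramér–Rao bound

In the coordinates (2), the Fisher information of the unperturbed model is $\mathbf I$. By [1, eq. (40)], the largest eigenvalue of the RV information is $1/v+2\sum_ib_i^2\mu_i^2/(Nv^2)$, where $v=1+t(\boldsymbol\mu)$. The largest factor by which the perturbation lowers the CRB, over all parameters and directions, is therefore $\rho_{\rm CRB}(\beta_N)$, where

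$$\rho_{\rm CRB}(\beta)=\max_{t\ge0}\Big\{\frac1{1+t}+\frac{2\beta t}{(1+t)^2}\Big\}=\begin{cases}1,&\beta\le1/2,\\[2pt] \dfrac{(1+2\beta)^2}{8\beta},&\beta>1/2.\end{cases}$$

**Theorem 2:** Let $N\to\infty$, $\beta_N\to\beta<\infty$ and $K/N\to\gamma$.

(a) If $\gamma=0$, then $\delta_N\to\Psi(\rho_{\rm CRB}(\beta))$.

(b) If $\gamma>0$ and $\beta>0$, then $\liminf\delta_N>\Psi(\rho_{\rm CRB}(\beta))$.

*Proof:* Pass to a subsequence on which $\nu_N$ converges. For probes with $a=0$ and $\psi=\psi_0=m$,

$$S_0=(f+2m\sqrt{\beta t})^2+2m^2\int(1+b)^2d\nu,\qquad S_1=vf^2+2v^2m^2 .$$

Without the integral, the supremum of the ratio is $\rho_{\rm CRB}(\beta)$ by Cauchy–Schwarz. If $\gamma=0$, there are no other probes, and Theorem 1(c) gives (a).

For (b), it suffices by Theorem 1(b) to show that $\rho>\rho_{\rm CRB}(\beta)$. If $\beta>1/2$, the preceding supremum is attained with $m\ne0$, and the integral is positive. If $\beta\le1/2$, we need a probe with $S_0>S_1$, and there are two cases.

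- If $\int b\,d\nu>0$, take $a=d=f=\psi_0=0$ and $\psi=1$. Then $S_0=2\int(1+\gamma b)^2d\nu>2\gamma=S_1$.
- If $\nu$ is concentrated at zero, take $a=\psi=1$, $\phi=-1$ and $f=\psi_0=0$. Then (5) gives $S_0-S_1=4\gamma^2\beta d-2\gamma d^2$, which is positive for small $d>0$. ■

We can now answer the question in the title with no assumption on the spectrum.

**Theorem 3:** For any sequence of full column rank matrices with $N\to\infty$, we have $\delta_N\to0$ if and only if

$$\limsup\frac{2N\sigma_h^2}{\lambda_{\min}(\mathbf H^T\mathbf H)}\le1\qquad\text{and}\qquad\frac{K\sigma_h^2}{\lambda_{\min}(\mathbf H^T\mathbf H)}\to0 .\tag{14}$$

*Proof:* It suffices to consider subsequences on which $\beta_N\to\beta\in[0,\infty]$, $K/N\to\gamma$ and, if $\beta<\infty$, $\nu_N$ converges. If $\beta=\infty$, both statements fail by Theorem 1(a). Otherwise (14) says that $\beta\le1/2$ and $\beta\gamma=0$. If $\beta=0$, then $\rho=1$ and Theorem 1(c) gives $\delta_N\to0$. All remaining cases follow from Theorem 2. ■

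The first condition in (14) is the asymptotic ordering of the two CRBs. The second cannot be seen in that ordering. Neither depends on the additive noise level $\sigma^2$.

## V. Orthogonal columns

For orthogonal columns, (4) has a closed form in a range that includes every $\gamma\ge1/2$.

**Theorem 4:** Let $\mathbf H^T\mathbf H$ be a multiple of the identity, with $N\to\infty$, $\beta_N\to\beta\in(0,\infty)$ and $K/N\to\gamma$. If $\gamma(2+\beta)\ge1$, then

$$\delta_N\to\Psi\big(1+\gamma\beta(2+\beta)\big).$$

*Proof:* Theorem 1(c) applies. The measure $\nu$ has mass $\gamma$ at $\beta$, so $a,\phi,\psi$ are numbers. Put $\rho_0=1+\gamma\beta(2+\beta)$ and $\Omega=\gamma\psi^2+(1-\gamma)\psi_0^2$. Cauchy–Schwarz gives

$$m^2\le\Omega,\qquad\gamma(\psi+m\beta)^2\le\rho_0\Omega .\tag{15}$$

The second inequality is an equality at $\psi=1+\gamma\beta$, $\psi_0=\gamma\beta$. Taking also $a=d=f=0$ proves $\rho\ge\rho_0$.

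For the converse, we first reduce to $d=f=0$. If $d=0$, simply set $f=0$. Otherwise increase $a$ by $d/(\gamma\beta)$, increase the product $a\phi$ by $f\sqrt{d/\beta}/(2\gamma)$, and then set $d=f=0$. This preserves $t$, $m$ and the sum of the terms in (5) that contain $m$. By the inequality $(x+x')^2/(y+y')\le x^2/y+x'^2/y'$, it does not decrease $S_0-S_1$ and does not increase $S_1$. Hence it does not decrease $S_0-\rho_0S_1$.

Now $t=\gamma\beta a$. With $p=a/(1+a)$, the terms of $S_0-\rho_0S_1$ that involve $\phi$ are

$$4\gamma a\big[(\phi+m\beta)^2+\gamma\beta p(\phi-\psi)^2-\rho_0v\phi^2\big].$$

The coefficient of $\phi^2$ in the bracket is at most $1-\rho_0$. Completing the square bounds this expression by

$$4t\Big[\beta m^2+\gamma p\psi^2+\frac{(m-\gamma p\psi)^2}{\gamma(2+\beta)}\Big]\le4t(1+\beta)\Omega\le4t\rho_0\Omega .$$

Here we used $(m-\gamma p\psi)^2\le\Omega-\gamma p\psi^2$ and $\gamma(2+\beta)\ge1$. By (15), the remaining terms are at most $2\rho_0(1-v^2)\Omega\le-4t\rho_0\Omega$. Thus $S_0\le\rho_0S_1$. ■

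The extremal probe has $a\to0$, and we may take $\phi=\psi$. The statistic $F$ is then, to leading order, a multiple of the error in estimating $\|\mathbf x\|^2$ from the fitted and residual energies. In this range, therefore, estimating the energy of a weak signal gains as much as any task can.

## VI. Numerical examples

*Example I:* The following table evaluates $\lim\delta_N$ for orthogonal columns, using Theorems 2 and 4. The CRB would predict the first row for every $\gamma$.

| | $\beta=1/4$ | $\beta=1/2$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|
| $\gamma=0$ | 0 | 0 | 0.03 | 0.11 |
| $\gamma=1/2$ | 0.06 | 0.12 | 0.22 | 0.37 |
| $\gamma=1$ | 0.11 | 0.19 | 0.32 | 0.48 |

*Example II:* The second example of [1] stacks $T$ copies of a $5\times5$ matrix with diagonal entries $1$ and off-diagonal entries $1/2$. Here $N=5T$ and $\lambda_{\min}=T/4$, so $\beta=20\sigma_h^2$. As $T\to\infty$, the gain vanishes exactly when $\sigma_h^2\le1/40$. At the value $\sigma_h^2=0.1$ used there, it tends to $\Psi(25/16)\approx0.11$.

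## VII. Conclusions

With known variances, an unobserved Gaussian perturbation of the model matrix is asymptotically useless for all bounded losses exactly under (14). Under the spectral condition of Theorem 1(c), its largest benefit tends to $\Psi(\rho)$. When $K=o(N)$, this value is determined by the CRB. These results concern the most favorable task, and do not assert that the total mean squared error decreases.

One case of the exact limit remains open. If $\nu$ has both an atom at zero and mass elsewhere, we have proved only that $\liminf\delta_N\ge\Psi(\rho)>0$. Our simulator would then need to reduce the variance of coordinates whose means are too large to be shrunk. This case does not affect Theorem 3.

## Appendix A: Proof of Lemma 1

We may replace $\boldsymbol\xi_N$ by $\boldsymbol\xi$. Append the same linear coordinates to $T$ and $T_N$ so that $T$ becomes invertible. This cannot decrease the distance.

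Choose finitely many disjoint closed cubes in $O$ that carry all but an arbitrarily small part of its probability. For large $N$, the map $T_N$ is injective on each cube, because its derivative is uniformly close to a fixed invertible matrix. By the change of variables formula, the density of the image of the Gaussian measure on a cube converges at every interior point of the limiting image. The total masses agree, so the convergence holds in $L^1$. The complement of the cubes contributes at most its probability. ■

## Appendix B: Proof that $\limsup\bar\rho\le\rho$

Choose $\theta$ and coefficients that maximize $\tilde S_0$ subject to $\tilde S_1=1$ and $t\le L$. Let $\epsilon'\to0$ along a subsequence on which $t$, the $p_j,f_j,h_j$, and the $q_j$ for $j\ge2$ converge. In the limit (12) still holds, with $\gamma_j=\nu(I_j)$, $\gamma_0=1-\gamma$, $|m|\le1$ and

$$q_j(1-p_j)=\gamma_jp_j\quad(j\ge2),\qquad\sum_{j\ge2}\ell_jq_j\le t .$$

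We transform $\tilde S_0-\rho\tilde S_1$ into $S_0-\rho S_1$ for a probe, which is nonpositive by (4). Each step lowers the expression by at most $o(1)$ as $\epsilon\to0$.

1. Drop the term $m^2\sqrt\epsilon$. If $\gamma_0=0$, set $h_0=0$.

2. Suppose that $\nu(\{0\})=0$, so that $\gamma_1\to0$. Removing $h_1$ from $m$ changes $\tilde S_0$ by $O(\sqrt{\gamma_1})$, since $\sum\ell_j^2q_j\le\beta L$. By (13) we may then delete block $1$ from both forms, and we set $a=\phi=\psi=0$ on $I_1$. If instead $\nu(\{0\})>0$, then $\nu$ is concentrated at zero and we keep block $1$.

3. Consider a block $j\ge2$ with $\gamma_j=0$. Either $q_j=0$ or $p_j=1$. By (13), we may delete the block in the first case and set $h_j=0$ in the second. The surviving terms $(f_j+2m\ell_j\sqrt{q_j})^2$ of these blocks sum to at most $(f+2m\sqrt{\beta d})^2$. Here $f^2$ is the sum of their $f_j^2$, the sign of $f$ is chosen so that $fm\ge0$, and $d$ is any number at least the sum of their $\ell_jq_j$.

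4. On each remaining block $j\ge1$, move $p_j$ into $(0,1)$ by an arbitrarily small amount if necessary, and put
$$a=\frac{p_j}{1-p_j},\qquad\phi=\frac{f_j}{2\sqrt{\gamma_ja}},\qquad\psi=\frac{h_j}{\sqrt{2\gamma_j}}\qquad\text{on }I_j .$$
Put $\psi_0=h_0/\sqrt{2\gamma_0}$ if $\gamma_0>0$. Replace $t$ by $t'=(1+\epsilon)t+\epsilon$, and set $d=t'-\int ab\,d\nu$. Since $b\le(1+\epsilon)\ell_j$ holds $\nu$-almost everywhere on these blocks, this $d$ is admissible in step 3. Finally replace $\ell_j$ by $b$. These replacements change both forms by $O(\epsilon)$.

The resulting forms are those of (3), except that $S_0$ may contain an additional nonnegative integral over $I_1$. Therefore $\tilde S_0-\rho\tilde S_1\le o(1)$, as required. ■
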